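# Evaluating a Published Policy from Local Disclosure: Sharp Limits under Heterogeneous Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far off-policy evaluation via local disclosure extends beyond scalar cost heterogeneity. The task is to estimate, to accuracy $\varepsilon$, the mean score gain under a *published* linear policy, from one choice per agent among $k$ recommendations. Agents share a base covariate in $\mathbb R^d$ and best respond exactly. Their quadratic cost matrices follow an unknown law and have eigenvalues in $[1,\kappa]$.

Fix $\kappa$ and $\varepsilon$, and let $d$ be large. Let $r$ be the least degree of a polynomial within $\varepsilon$ of $1/t$ on $[1,\kappa]$. Assume that $r\ge2$ and that $\varepsilon$ is not exactly a best-approximation error. With fewer than $r$ recommendations, no sample size suffices. With $r$ recommendations, polynomially many agents suffice. For every $k$ from $r+1$ up to $\exp(d^{o(1)})$, the optimal number of agents is $d^{\,r-2+o(1)}$.

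The lower bounds allow adaptively chosen logging policies and recommendations. The upper bounds randomize only the recommendations, under any continuous logging policy with a nonzero gradient at the base covariate.

## 1 Introduction

A bank that plans to publish a lending rule would like to know how applicants will respond. Its records may contain relevant evidence: rejected applicants were shown a few ways to improve their applications, and each chose one or declined. Predicting the effect of the new rule from these records is an off-policy evaluation (OPE) problem with strategic agents.

Vo et al. (2026) propose such *local information disclosure* (LID) as a way for a decision maker (DM) to learn agents' costs from one interaction each. In their model, each cost is a known function times a private, conditionally log-normal scalar. They prove that the cost model and the policy value can be estimated consistently. Their Appendix B.2 suggests that the formulation extends to quadratic costs $(x-x')^\top\Lambda(x-x')$ with a private matrix $\Lambda$, and leaves estimation in that model open.

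With scalar heterogeneity, learning one distribution on the real line predicts behavior under any disclosure rule, including full publication. We ask what remains of this for matrices. How many recommendations must each agent see, and how many agents are needed?

Both answers are governed by the integer

$$
r=\left\lceil \log\frac{\kappa-1}{2\kappa\varepsilon}\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\rceil ,
$$

which is about $\frac12\sqrt\kappa\log\frac1{2\varepsilon}$ for large $\kappa$. Our results concern a published linear target, fixed $\kappa$ and $\varepsilon$, and large $d$. We assume that $r\geq2$ and that the ratio inside the ceiling is not an integer. Our contributions are as follows.

- We construct two populations that respond identically to every menu of fewer than $r$ recommendations, but whose policy values differ by more than $2\varepsilon$ (Theorem 2.3).
- We prove that every procedure with $k$ recommendations needs $\Omega(d^{r-2}/\log^{8r}(kd))$ agents (Theorem 2.4). This is the main result, and it covers menus far larger than the dimension.
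- We give an estimator that uses $r+1$ randomized recommendations and $O(d^{r-2}\log^r d)$ agents, under a mild condition on the logging policy. A variant uses $r$ recommendations (Theorem 3.2).

For example, $\kappa=100$ and $\varepsilon=0.05$ give $r=12$. In high dimension, eleven recommendations never suffice. With thirteen, the optimal sample size is $d^{10+o(1)}$, and it is still $d^{10+o(1)}$ with $d^{100}$ recommendations.

The appendices contain the proofs.

## 2 Strategic OPE under Quadratic Costs

### 2.1 Problem Formulation

All agents have the same known base covariate $x^b=0\in\mathbb R^d$. The DM therefore has full pre-strategic information.

**Agent's cost model.** Moving to $x\in\mathbb R^d$ costs $x^\top\Lambda x$.

**Assumption 2.1** (Bounded costs). The agents' matrices are independent draws from an unknown law $P$ on symmetric matrices with $I\preceq\Lambda\preceq\kappa I$, where $\kappa>1$ is known. We write $\mathcal P_{d,\kappa}$ for the set of such laws.

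**DM's feedback and agent's adaptation.** Under a logging policy $\pi_0:\mathbb R^d\to[0,1]$, a rejected agent receives a menu of at most $k$ pairs $(x_j,\pi_0(x_j))$. As in Vo et al., the agent chooses

$$
x^s\in\operatorname*{arg\,max}_{x\in\{0,x_1,\dots,x_k\}}\ \{\pi_0(x)-x^\top\Lambda x\}.
$$

We put $x_0=0$ and break ties by lowest index. Each agent is seen once, and the sample size $n$ counts rejected agents only.

**Target policy and outcome.** For a known unit vector $w$, the target policy $\pi(x)$ is $\frac12+\frac12w^\top x$ clipped to $[0,1]$. It is published, so agents optimize over all of $\mathbb R^d$. The unique best response is $x^s=\Lambda^{-1}w/4$, which lies in the unclipped region. The outcome is the normalized score gain $Y=4w^\top x^s$. The policy value is therefore

$$
V(P)=\mathbb E_P[w^\top\Lambda^{-1}w]\in[1/\kappa,1].
$$

The approval rate under $\pi$ is $\frac12+\frac18V(P)$. Logged treatments and outcomes are generated from the choice by known rules, so they carry no further information about $P$.

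**DM's objective.** A procedure selects the menus and outputs an estimate $\hat V$. It is *$\varepsilon$-accurate* if $\Pr(|\hat V-V(P)|\le\varepsilon)\ge2/3$ for every $P\in\mathcal P_{d,\kappa}$. In the lower bounds, it may choose a new logging policy and menu for each agent, using randomness and all earlier observations.

Constants $c,C$ may depend on $\kappa,\varepsilon,r$, but not on $d,k,w$ or $\pi_0$.

### 2.2 Policy Value Decomposition

If $\sum_{j\le m}c_jt^j$ is within $\delta$ of $1/t$ on $[1,\kappa]$, the spectral theorem gives

$$
\Big|V(P)-\sum_{j\le m}c_j\,\mathbb E_P[w^\top\Lambda^jw]\Big|\le\delta. \tag{1}
$$

The smallest possible $\delta$ is classical.

**Lemma 2.2** (Chebyshev). The best uniform error for approximating $1/t$ on $[1,\kappa]$ by polynomials of degree at most $m$ is

$$
\varepsilon_m=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m .
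$$

There are probability measures $\mu,\nu$ on $[1,\kappa]$, with disjoint supports of total size $m+2$, whose moments agree up to order $m$ and which satisfy $\int t^{-1}d\mu-\int t^{-1}d\nu=2\varepsilon_m$.

See Kraus et al. (2012) for the formula. To obtain the measures, take the divided-difference weights at $m+2$ alternation points of the best approximation. These weights alternate in sign and annihilate polynomials of degree at most $m$. Normalize their positive and negative parts.

The integer $r$ of the introduction is characterized by $\varepsilon_r<\varepsilon<\varepsilon_{r-1}$.

### 2.3 Limits on Learning from the Agents' Responses

Our first result shows that, with $k$ recommendations, the error in (1) at degree $k$ is unavoidable.

**Theorem 2.3** (Indistinguishable populations). Fix $k\ge1$. For all large $d$, there are $P_d,Q_d\in\mathcal P_{d,\kappa}$ that induce the same choice probabilities for every logging policy and every menu of size at most $k$, and

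$$
V(P_d)-V(Q_d)\longrightarrow2\varepsilon_k\qquad(d\to\infty).
$$

Hence, if $\varepsilon<\varepsilon_k$ and $d$ is large, no procedure with $k$ recommendations is $\varepsilon$-accurate at any sample size.

Larger menus remove this obstruction, but estimation remains expensive.

**Theorem 2.4** (Sample size lower bound). Fix $r\ge2$ and $0<\varepsilon<\varepsilon_{r-1}$. There are $c>0$ and $d_0$ such that, for all $d\ge d_0$ and all $k\ge1$, every $\varepsilon$-accurate procedure with menus of size at most $k$ uses

$$
n\ \ge\ c\,\frac{d^{\,r-2}}{\log^{8r}(kd)}
$$

agents.

In the hard populations, each agent has private random eigenvectors, and the two eigenvalue laws share $r-1$ moments. The main difficulty is the dependence on $k$. The costs of $d(d+1)/2$ generic recommendations determine $\Lambda$, so the proof must use the fact that only the *choice* is observed.

The matrices leading to a given choice form a polyhedron with at most $k$ facets. Proposition B.1 bounds derivatives of every order of the Gaussian measure of such a polyhedron. The bound is polylogarithmic in $k$, is relative to the measure of the polyhedron, and needs no condition on the angles between facets.

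## 3 A Matching Estimator

**Assumption 3.1** (Responsive logging policy). The given policy $\pi_0:\mathbb R^d\to[0,1]$ is continuous, and is differentiable at $0$ with $\nabla\pi_0(0)\ne0$.

Nonconstant logistic policies satisfy this assumption. No relation between $\pi_0$ and the target direction $w$ is required.

By (1), it suffices to estimate moments of order $j\le r$. For independent uniform unit vectors $u_1,\dots,u_{j-1}$ and any vector $z$,

$$
z^\top\Lambda^jz=d^{\,j-1}\,\mathbb E_u\big[(z^\top\Lambda u_1)(u_1^\top\Lambda u_2)\cdots(u_{j-1}^\top\Lambda z)\big]. \tag{2}
$$

We use one recommendation to run a random threshold test for each factor. The agent's single choice reveals whether all tests pass, which yields an estimate of the product.

For $j\geq 2$, the factors typically have size $O(d^{-1/2})$. One extra recommendation, used as a common reference, lets us test them at that scale. The variance is then at most $d^{2(j-1)}d^{-j}=d^{j-2}$, up to logarithmic factors.

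**Theorem 3.2** (Accuracy). Suppose Assumptions 2.1 and 3.1 hold. Fix $r\ge1$ and $\varepsilon>\varepsilon_r$. For all large $d$, there are $\varepsilon$-accurate procedures that keep $\pi_0$ fixed, draw the menus non-adaptively, and use

1. at most $r$ recommendations and $Cd^{2r-2}$ agents;
2. at most $r+1$ recommendations and $Cd^{r-2}\log^rd$ agents, provided $r\ge2$.

**Corollary 3.3** (Sample complexity). Under Assumptions 2.1 and 3.1, fix $r\ge2$ and $\varepsilon_r<\varepsilon<\varepsilon_{r-1}$. For large $d$, an $\varepsilon$-accurate procedure exists if and only if $k\ge r$. If $r+1\le k\le\exp(d^{o(1)})$, the least sufficient number of agents is $d^{\,r-2+o(1)}$.

Theorem 2.4 must weaken for very large menus. Suppose the DM logs with $\pi$ itself and recommends a $\delta$-net of the ball of radius $1/4$. For fixed $\delta$ this takes $e^{O(d)}$ points. Every choice is then within $\sqrt\kappa\,\delta$ of $\Lambda^{-1}w/4$, so for small $\delta$ a number of agents independent of $d$ suffices.

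## 4 Related Work

**Strategic OPE and recourse.** The closest work is Vo et al. (2026), whose choice protocol we use. They prove consistency under scalar heterogeneity and give no rates or lower bounds. Our results concern their proposed extension and do not contradict their theorems. Rosenfeld and Rosenfeld (2024) handle unknown costs by worst-case optimization. Nguyen et al. (2024) elicit one subject's quadratic cost through repeated questions. To our knowledge, no sample complexity bounds were known for the one-shot problem studied here.

**Learning from menus.** Chierichetti et al. (2024) determine the slate size needed to learn an unrestricted random utility model on finitely many items, also through polynomial approximation. Cherapanamjeri et al. (2025) show that triples identify a correlated probit model while pairs do not. In our setting the DM chooses from a continuum of actions, and the hard populations must consist of well-conditioned quadratic costs.

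**Spectral estimation.** Lower bounds by moment matching are standard in functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Chewi et al. (2023) and Dereziński et al. (2026) use randomly rotated, moment-matched spectra to prove matrix-vector query lower bounds for the inverse. We borrow that idea. Their algorithms query one matrix repeatedly, whereas the DM sees one discrete choice from each of many matrices.

Identity (2) is a cycle estimator of the kind used by Li et al. (2014) and Kong and Valiant (2017). A larger sketch supplies more cycles. Theorem 2.4 shows that a larger menu gives no comparable benefit.

**Gaussian measure of polyhedra.** Polylogarithmic dependence on the number of facets appears in Bentkus (1990), Nazarov (2003) and the invariance principle of Harsha et al. (2012). Fang et al. (2023) bound the first three derivatives through the divergence theorem, with angle conditions for the third. We follow their use of that theorem. Chernozhukov et al. (2026) and Lopes and Masini (2026) remove nondegeneracy conditions from related Gaussian approximation results. We need a relative bound of every order, and we prove it directly.

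## 5 Conclusion and Discussion

When $\Lambda=\alpha I$, the value is $\mathbb E[1/\alpha]$, and estimating it is a one-dimensional problem. With general quadratic costs, the approximation degree of $1/t$ determines both the necessary menu size and the exponent of the sample size. Adaptivity does not improve that exponent, and neither do additional recommendations between $r+1$ and $\exp(d^{o(1)})$.

The results have several limits.

- They are worst-case over the cost law and asymptotic in $d$.
- They concern a published target, and do not apply to a target that itself uses a short menu.
- The estimator needs continuous covariates and exact responses to small utility differences.
- We do not determine the optimal exponent at $k=r$, or for menus larger than $\exp(d^{o(1)})$.

## References

- Bentkus (1990). Smooth approximations of the norm and differentiable functions with bounded support in Banach space $\ell_\infty^k$. *Lithuanian Math. J.*
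- Cherapanamjeri, Daskalakis, Farina, Mohammadpour (2025). Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839.
- Chernozhukov, Chetverikov, Kato, Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- Chewi, de Dios Pont, Li, Lu, Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS.*
- Chierichetti, Giacchini, Kumar, Panconesi, Tomkins (2024). Tight bounds for learning RUMs from small slates. *NeurIPS.*
- Dereziński, Epperly, Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Fang, Koike, Liu, Zhao (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.
- Harsha, Klivans, Meka (2012). An invariance principle for polytopes. *J. ACM.*
- Kong, Valiant (2017). Spectrum estimation from samples. *Ann. Statist.*
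- Kraus, Vassilevski, Zikatanov (2012). Polynomial of best uniform approximation to $1/x$ and smoothing in two-level methods. *Comput. Methods Appl. Math.*
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- Li, Nguyen, Woodruff (2014). On sketching matrix norms and the top singular vector. *SODA.*
- Lopes, Masini (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis.*
- Nguyen, Nguyen, Nguyen (2024). Cost-adaptive recourse recommendation by adaptive preference elicitation. arXiv:2402.15073.
- Rosenfeld, Rosenfeld (2024). One-shot strategic classification under unknown costs. *ICML.*
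- Vo, Reddy, Rodemann, Chau, Muandet (2026). Off-policy evaluation with strategic agents via local disclosure. *ICML*; arXiv:2606.07308.
- Wu, Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory.*

## A Indistinguishable Populations

We prove Theorem 2.3. Take $\mu,\nu$ from Lemma 2.2 with $m=k$. Let $t_0,\dots,t_{k+1}$ be their support points, with weights $\mu_j,\nu_j$. The construction starts from a fixed spectrum and deletes random pairs of equal eigenvalues.

**The law of $k$ costs.** Let $D$ be diagonal, with $t_j$ repeated $n_j$ times and $\sum_j n_j=d$. Let $\Lambda=ODO^\top$ with $O$ Haar orthogonal.

If $Z$ is a standard Gaussian $d\times k$ matrix, then $Z(Z^\top Z)^{-1/2}$ is a uniform orthonormal frame. So the compression of $\Lambda$ to any fixed $k$-dimensional subspace has the law of $A^{-1/2}BA^{-1/2}$, where $(A,B)=(Z^\top Z,Z^\top DZ)$. For small symmetric $k\times k$ matrices $X,Y$, integrating each row of $Z$ gives

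$$
\mathbb E\,e^{-\operatorname{tr}(XA+YB)/2}=\prod_j\chi(t_j)^{-n_j/2},\qquad \chi(t)=\det(I+X+tY). \tag{3}
$$

The polynomial $\chi$ has degree at most $k$. Hence the linear forms $l_\mu(y)=\sum_j\mu_jy_j$ and $l_\nu(y)=\sum_j\nu_jy_j$ agree at $y=(\chi(t_j))_j$.

**Random deletions.** Put $M=\lfloor d/2-d^{3/4}\rfloor$ and $b_j=\lceil M(\mu_j+\nu_j)+M^{2/3}\rceil$. Consider

$$
R=\sum_{a=0}^{M-1}l_\mu^{\,a}\,l_\nu^{\,M-1-a},\qquad\text{so that}\qquad (l_\mu-l_\nu)R=l_\mu^M-l_\nu^M .
$$

Obtain $\tilde R$ by deleting every monomial in which some $y_j$ has exponent at least $b_j$. Each summand of $R$ is the generating function of the counts in $M-1$ independent draws, and count $j$ has mean at most $M(\mu_j+\nu_j)$. By Hoeffding's inequality, the deleted coefficients sum to at most $M(k+2)e^{-2M^{1/3}}=o(1)$.

Write $(l_\mu-l_\nu)\tilde R=\sum_Hc_Hy^H$. Every exponent vector that occurs has $\sum_jH_j=M$ and $H_j\le b_j$. Setting $y=(1,\dots,1)$ shows that $\sum_Hc_H=0$. The positive and negative parts of $(c_H)$ thus have equal mass, and we normalize them to probability laws $\alpha_+$ and $\alpha_-$.

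The vector $(c_H)$ is within $o(1)$ in $\ell^1$ of the coefficient vector of $l_\mu^M-l_\nu^M$. These two powers share no monomial, because $\mu$ and $\nu$ have disjoint supports. So $\alpha_+$ and $\alpha_-$ are within $o(1)$ in total variation of $\mathrm{Multinomial}(M,\mu)$ and $\mathrm{Multinomial}(M,\nu)$, respectively.

**The populations.** For large $d$ we have $2\sum_jb_j\le d+2M$. Choose integers $N_j\ge2b_j$ with $\sum_jN_j=d+2M$. Then $N_j=d(\mu_j+\nu_j)+o(d)$.

Use the multiplicities $n_j=N_j-2H_j\ge0$, with $H\sim\alpha_-$ for $P_d$ and $H\sim\alpha_+$ for $Q_d$. By (3), the difference between the two Laplace transforms of $(A,B)$ is a constant multiple of

$$
\prod_j\chi(t_j)^{-N_j/2}\cdot\big[(l_\mu-l_\nu)\tilde R\big]\big(\chi(t_0),\dots,\chi(t_{k+1})\big)=0 .
$$

So $(A,B)$ has the same law in both populations. The same then holds for the costs of any $k$ recommendations, and hence for the choice.

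Finally, $V=\sum_j\mathbb E[n_j/d]\,t_j^{-1}$. The mean of $n_j/d$ tends to $\mu_j$ under $P_d$ and to $\nu_j$ under $Q_d$, so the gap tends to $2\varepsilon_k$. Every adaptive procedure has the same output law under both populations. Its output cannot lie in each of two disjoint intervals with probability at least $2/3$. ∎

## B Derivatives of the Gaussian Measure of a Polyhedron

Let $\gamma$ be the standard Gaussian measure on a finite-dimensional Euclidean space, with density $\phi$. Let

$$
K=\{x:\langle a_i,x\rangle\le b_i\ \text{for all }i\}
$$

be defined by at most $k$ inequalities, where $k\geq1$ and $\gamma(K)>0$. Put $L=\log(ek/\gamma(K))\ge1$. Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in S\}$. For $q\ge1$, define the seminorm

$$
\|h\|_q=\max_S\frac{|\Pi_Sh|}{q+|S|}.
$$

**Proposition B.1.** For each integer $r\ge0$ there is a constant $C_r$, depending only on $r$, such that whenever $\|h_1\|_q,\dots,\|h_r\|_q\le1$,

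$$
\Big|\int_K\partial_{h_1}\cdots\partial_{h_r}\phi\Big|\le C_r\,(q+L)^{3r}\,\gamma(K).
$$

Discarding redundant inequalities can only decrease the seminorm. We may therefore assume that the $a_i$ are unit vectors defining distinct facets $F_i$.

Let $\sigma_i=\int_{F_i}\phi$ be the Gaussian surface area of $F_i$. Let $\bar x$ be the mean of $\gamma$ conditioned on $K$, and let $s_i=b_i-\langle a_i,\bar x\rangle>0$ be the mean slack.

The first lemma confines the directions in which $K$ is thin to a small subspace. The second controls the surface area in the remaining directions.

**Lemma B.2** (Thin directions). There is a set $S$ with $|S|\le L$ such that $|a_i-\Pi_Sa_i|\le e^2s_i$ for all $i$.

*Proof.* Start with $S=\emptyset$ and add a violating index as long as one exists. Relabel the chosen indices as $1,\dots,p$. Let $\rho_i>e^2s_i$ be the distance from $a_i$ to the span of its predecessors.

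Under $\gamma$, the slacks $y_i=b_i-\langle a_i,x\rangle$, $i\le p$, are jointly Gaussian with covariance determinant $\prod_i\rho_i^2$. Their joint density is thus at most $\prod_i\rho_i^{-1}$. On $K$ they are nonnegative, with conditional means $s_i$. Jensen's inequality gives

$$
e^{-p}\gamma(K)\le\int_K\exp\Big(-\sum_{i\le p}y_i/s_i\Big)\,d\gamma\le\prod_{i\le p}\frac{s_i}{\rho_i}\le e^{-2p}.
$$

Hence $p\le\log(1/\gamma(K))\le L$. ∎

**Lemma B.3** (Relative surface area). $\sum_is_i\sigma_i\le2500\,L^2\gamma(K)$.

*Proof.* For $\theta>0$, let $K_\theta=\bar x+\theta(K-\bar x)$ and $f(\theta)=\gamma(K_\theta)$. Since $\gamma$ is log-concave and $K$ is convex, $f$ is log-concave. The divergence theorem gives

$$
f'(1)=\int_K\operatorname{div}\big((x-\bar x)\phi\big)=\sum_is_i\sigma_i.
$$

Put $\delta=1/(250L)$. It suffices to prove

$$
f(1-\delta/2)\ge e^{-5L}f(1), \tag{4}
$$

because concavity of $\log f$ then gives $f'(1)/f(1)\le10L/\delta$.

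*A typical set.* By Jensen's inequality, $e^{|\bar x|^2}\gamma(K)\le\int_Ke^{\langle\bar x,x\rangle}d\gamma\le e^{|\bar x|^2/2}$. Thus $|\bar x|^2\le2L$. Define

$$
G=\{x\in K:\ |\Pi_Jx|^2\le16L|J|\ \text{for all index sets }J\}.
$$

Since $\int e^{|\Pi_Jx|^2/4}d\gamma\le2^{|J|/2}$, a union bound gives

$$
\gamma(K\setminus G)\le\sum_{j\ge1}\big(\sqrt2\,k\,e^{-4L}\big)^j\le\gamma(K)/4 .
$$

*Projection onto a smaller copy.* Let $p(x)$ be the nearest point to $x$ in $K_{1-\delta}$, and put $v=x-p(x)$. Let $j=j(x)$ be the codimension of the face of $K_{1-\delta}$ whose relative interior contains $p(x)$. Then $v$ lies in the span of $j$ of the normals, indexed by a set $J$. If $j=0$, then $v=0$.

For $x\in K$, the point $x-\delta(x-\bar x)$ lies in $K_{1-\delta}$. The nearest-point inequality therefore gives $|v|^2\le\delta\langle v,x-\bar x\rangle$. For $x\in G$ with $j\geq1$, it follows that

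$$
|v|\le\delta\big(|\Pi_Jx|+|\bar x|\big)\le6\delta\sqrt{Lj},\qquad|\langle x,v\rangle|\le24\delta Lj .
$$

Consequently,

$$
\Big|\log\frac{\phi(x+tv)}{\phi(x)}\Big|\le\frac{j(x)}{10}\qquad(x\in G,\ |t|\le1). \tag{5}
$$

*Two changes of variables.* For $\lambda>0$, the map $T_\lambda(x)=p(x)+\lambda v$ is a bijection of the space. On the set of points projecting into the relative interior of a given face, it is affine with Jacobian $\lambda^j$.

Taking $\lambda=2$ and using (5), we get

$$
1\ge\gamma(T_2G)\ge\int_Ge^{j(x)/2}\,d\gamma.
$$

So $\gamma(G\cap\{j>4L\})\le e^{-2L}\le\gamma(K)/4$. The set $G'=G\cap\{j\le4L\}$ thus has measure at least $\gamma(K)/2$.

Now take $\lambda=1/2$. For $x\in K$, the point $T_{1/2}(x)=(x+p(x))/2$ lies in $K_{1-\delta/2}$. By (5),

$$
f(1-\delta/2)\ge\int_{G'}2^{-j(x)}e^{-j(x)/10}\,d\gamma\ge\tfrac12e^{-4L}\gamma(K).
$$

This proves (4). ∎

*Proof of Proposition B.1.* We induct on $r$, for all dimensions at once. The case $r=0$ and the case of dimension zero are trivial.

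Take $S$ from Lemma B.2, and put $Q=q+L$ and $g_l=\Pi_Sh_l$. Then $|g_l|\le Q$, so $\|g_l\|_Q\le1$. Also $\|h_l\|_Q\le1$. Telescoping gives

$$
\partial_{h_1}\cdots\partial_{h_r}=\partial_{g_1}\cdots\partial_{g_r}+\sum_{l=1}^r\partial_{h_l-g_l}\mathcal D_l,\qquad \mathcal D_l=\prod_{j<l}\partial_{g_j}\prod_{j>l}\partial_{h_j}. \tag{6}
$$

*The first term.* The ratio $\partial_{g_1}\cdots\partial_{g_r}\phi/\phi$ is a signed sum of at most $C_r$ products of factors $\langle g_j,x\rangle$ and $\langle g_j,g_l\rangle$. Each $g_j$ occurs once in each product.

For a unit vector $u$, we have $\gamma(|\langle u,x\rangle|>t\mid K)\le2e^{L-t^2/2}$. The conditional absolute moments of $\langle u,x\rangle$ of order $p\le r$ are therefore at most $C_rL^{p/2}$. By Hölder's inequality, the first term of (6) contributes at most $C_rQ^rL^{r/2}\gamma(K)$.

*The other terms.* The divergence theorem, which applies to unbounded $K$ by Gaussian decay, gives

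$$
\int_K\partial_{h_l-g_l}\mathcal D_l\phi=\sum_i\langle h_l-g_l,a_i\rangle\int_{F_i}\mathcal D_l\phi . \tag{7}
$$

The vector $a_i-\Pi_Sa_i$ lies in the range of $\Pi_{S\cup\{i\}}$. Lemma B.2 thus yields

$$
|\langle h_l-g_l,a_i\rangle|=|\langle h_l,a_i-\Pi_Sa_i\rangle|\le(Q+1)\min\{1,e^2s_i\}. \tag{8}
$$

Write $F_i=b_ia_i+K^{(i)}$. Here $K^{(i)}$ is a polyhedron in $a_i^\perp$ whose normals are the projections of the other $a_j$. We have $\sigma_i=\varphi(b_i)\gamma(K^{(i)})$, where $\varphi$ is the univariate Gaussian density and the last measure is taken in $a_i^\perp$. Setting $L_i=\log(ek/\sigma_i)$, we obtain

$$
b_i^2\le2L_i,\qquad \log\big(ek/\gamma(K^{(i)})\big)\le L_i.
$$

Split each direction in $\mathcal D_l$ as $\beta a_i+h'$ with $h'\perp a_i$. Then $|\beta|\le Q+1$. The span of any set of projected normals lies in the span of the corresponding original normals together with $a_i$. Hence $\|h'\|_{Q+1}\le1$ for the normals of $K^{(i)}$.

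Expand $\mathcal D_l$ accordingly. Bound the derivatives along $a_i$ by $|\varphi^{(p)}(b_i)|\le C_p(1+|b_i|)^p\varphi(b_i)$, and apply the induction hypothesis to the rest. This gives

$$
\Big|\int_{F_i}\mathcal D_l\phi\Big|\le C_r(Q+L_i)^{3r-3}\sigma_i. \tag{9}
$$

By (8), (9) and Lemma B.3, the facets with $L_i\le2L$ contribute at most $C_rQ^{3r-2}L^2\gamma(K)$ to (7). There are at most $k$ other facets, and $\sigma_i=ek\,e^{-L_i}$. They contribute at most

$$
C_r\,Q\,k^2\sup_{y\ge2L}e^{-y}(Q+y)^{3r-3}\le C_rQ^{3r-2}k^2e^{-2L}\le C_rQ^{3r-2}\gamma(K).
$$

Since $L\le Q$, the induction is complete. ∎

## C The Sample Size Lower Bound

We prove Theorem 2.4. Put

$$
\ell=\log(kd),\qquad\zeta=\ell^4/\sqrt d,\qquad\tau=(kd)^{-r}.
$$

The claim is $n\ge c\,(d\zeta^r)^{-2}$. Since $\varepsilon<\varepsilon_0$, at least one agent is needed. We may therefore assume $d\zeta^r\le1$.

**The populations.** Take $\mu,\nu$ from Lemma 2.2 with $m=r-1$. Contract both slightly toward the midpoint of $[1,\kappa]$ by the same affine map. Their moments still agree up to order $r-1$. For a small constant $\eta>0$, they are now supported in $[1+3\eta,\kappa-3\eta]$ and satisfy

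$$
\int t^{-1}d\mu-\int t^{-1}d\nu>2\varepsilon+6\eta.
$$

Each agent independently draws

$$
\Lambda=\sum_{i=1}^d\lambda_iu_iu_i^\top+\frac{\eta}{\sqrt d}\,G. \tag{10}
$$

The $\lambda_i$ are i.i.d. from $\mu$ in one population and from $\nu$ in the other. The $u_i$ form a Haar orthonormal basis. The matrix $G$ is standard Gaussian in the space of symmetric matrices with the Frobenius inner product. These three ingredients are independent.

We can write $G=(Z+Z^\top)/2$ with $Z$ a standard Gaussian $d\times d$ matrix. The standard bound $\Pr(\|Z\|_{\rm op}>2\sqrt d+t)\le e^{-t^2/2}$ shows that $\|G\|_{\rm op}\le3\sqrt d$ except with probability $e^{-d/2}$. Conditioning on this event gives two laws in $\mathcal P_{d,\kappa}$.

Inversion is $1$-Lipschitz in operator norm on matrices $\succeq I$. The two values are therefore within $3\eta$ of $\int t^{-1}d\mu$ and $\int t^{-1}d\nu$, and they differ by more than $2\varepsilon$. We analyze the unconditioned laws and account for the conditioning at the end.

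**Choice regions.** Fix a logging policy and a menu. Up to a null set, the matrices that choose $x_j$ form either the empty set or the polyhedron

$$
\big\{\Lambda:\ \langle x_jx_j^\top-x_lx_l^\top,\Lambda\rangle\le\pi_0(x_j)-\pi_0(x_l)\ \text{ for all }l\ne j\big\}.
$$

Let $K_j$ be this choice region scaled by $\sqrt d/\eta$. Given the basis and $\lambda$, the probability of choosing $x_j$ is

$$
p_j(\lambda)=\gamma\Big(K_j-\sum_i\lambda_ih_i\Big),\qquad h_i=\frac{\sqrt d}{\eta}\,u_iu_i^\top .
$$

If $K_j$ is null, then $p_j\equiv0$ and the derivative bounds below are trivial.

**The directions $h_i$ have small seminorm.** Let $\Pi_U$ be the projection onto a subspace $U\subseteq\mathbb R^d$ of dimension at most $s$. A standard Gaussian vector is a uniform unit vector times an independent radius of mean square $d$. Jensen's inequality thus gives

$$
\mathbb E\exp\big(d|\Pi_Uu_i|^2/4\big)\le2^{s/2}.
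$$

Let $\Omega$ be the event that $|\Pi_Uu_i|^2\le4(r+3)s\ell/d$ for every $i$, every $s\geq1$, and every $U$ spanned by $s$ recommendations. A union bound gives

$$
\Pr(\Omega^c)\le d\sum_{s\ge1}\big(\sqrt2\,k\,(kd)^{-r-3}\big)^s\le\tau .
$$

The normals of $K_j$ indexed by a set $S$ are symmetric matrices with range in a common subspace $U$, spanned by at most $|S|+1$ recommendations. The projection of $u_iu_i^\top$ onto the space of such matrices has Frobenius norm $|\Pi_Uu_i|^2$. On $\Omega$, the seminorm of Appendix B therefore satisfies

$$
\|h_i\|_1\le C\ell/\sqrt d .
$$

**Relative smoothness.** Translating $K_j$ does not change its normals. On $\Omega$, Proposition B.1 gives, for $s\in\{1,r\}$,

$$
|\partial_{\lambda_i}^sp_j|\le C\Big(\frac{\ell}{\sqrt d}\Big)^s\,p_j\log^{3s}\frac{ek}{p_j}\le C\zeta^s(p_j+\tau).
$$

For the last step, note that $\log(ek/p)\le C\ell$ when $p\ge\tau$. When $p=\tau e^{-y}$ with $y>0$, use $e^{-y}(C\ell+y)^{3s}\le C'\ell^{3s}$.

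Define $F_j(\lambda)=\tau+\mathbb E_u[\mathbf 1_\Omega\,p_j(\lambda)]$. The derivatives are bounded, so we may differentiate under the expectation to get

$$
|\partial_{\lambda_i}F_j|\le C\zeta F_j,\qquad|\partial_{\lambda_i}^rF_j|\le C\zeta^rF_j. \tag{11}
$$

**Replacing one eigenvalue at a time.** Fix all coordinates except $\lambda_i$. Since $\zeta\le1$, the first bound in (11) shows that $F_j$ varies by at most a constant factor over $\lambda_i\in[1,\kappa]$. Its Taylor polynomial of degree $r-1$ has the same integral under $\mu$ and $\nu$. The second bound then gives

$$
\Big|\int F_j\,d\mu(\lambda_i)-\int F_j\,d\nu(\lambda_i)\Big|\le C\zeta^r\min_{\lambda_i\in[1,\kappa]}F_j .
$$

So the two integrals are within a factor $1+C\zeta^r$ of each other. Integrating over the other coordinates and replacing all $d$ of them in turn, we obtain

$$
\Big|\log\frac{\mathbb E_{\mu^{\otimes d}}F_j}{\mathbb E_{\nu^{\otimes d}}F_j}\Big|\le Cd\zeta^r. \tag{12}
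$$

Let $q_\mu(j)$ and $q_\nu(j)$ be the choice probabilities under (10). Each is within $\tau$ of the corresponding expectation in (12). Using $d\zeta^r\le1$ and $(k+1)\tau\le2d^{-r}$, we get

$$
\sum_{j=0}^k\Big(\sqrt{q_\mu(j)}-\sqrt{q_\nu(j)}\Big)^2\le C(d\zeta^r)^2+6(k+1)\tau\le C'(d\zeta^r)^2. \tag{13}
$$

**Adaptive procedures.** Bound (13) holds for every logging policy and menu. Condition on the DM's internal randomness. After any common history, the laws of the next choice have Hellinger affinity at least $1-C(d\zeta^r)^2$. By induction on $n$, the two transcript laws have affinity at least $1-Cn(d\zeta^r)^2$.

Suppose $n\le c\,(d\zeta^r)^{-2}$ with $c\le 1$ small. The transcript laws are then within $1/6$ in total variation. Conditioning every agent on $\|G\|_{\rm op}\le3\sqrt d$ adds at most $2ne^{-d/2}\le2d^re^{-d/2}$, which is below $1/6$ for large $d$.

The total variation distance is thus below $1/3$. Since the two values differ by more than $2\varepsilon$, an $\varepsilon$-accurate procedure would force it to be at least $1/3$. ∎

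## D Accuracy of the Estimator

We prove Theorem 3.2. Let $w_0$ be the unit vector along $\nabla\pi_0(0)$, and put $g(x)=\pi_0(x)-\pi_0(0)$.

### D.1 Implementing Threshold Tests

For vectors $y,y_*$ with $w_0^\top y=w_0^\top y_*=1$, we use two kinds of test.

- A *level test* passes if $y^\top\Lambda y>\theta$, where $\theta>0$.
- A *contrast test* with reference $y_*$ passes if $y^\top\Lambda y-y_*^\top\Lambda y_*>\theta$, where $\theta\in\mathbb R$.

The *margin* of a test is the absolute difference between its two sides.

**Lemma D.1** (One choice runs all tests). Take $j$ tests whose contrasts share one reference, and let $\xi>0$. There is a menu of size at most $j+1$ whose choice reveals whether all tests pass, for every $I\preceq\Lambda\preceq\kappa I$ with all margins at least $\xi$. If all are level tests, $j$ recommendations suffice and the margins need only be positive.

*Proof.* We measure utilities relative to staying at $0$. If $w_0^\top y=1$, then $g(ty)=|\nabla\pi_0(0)|\,t+o(t)$ as $t\downarrow0$.

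The continuous function $g(ty)/t^2$ tends to $+\infty$ as $t\downarrow0$, and to $0$ as $t\to\infty$. For a level test, recommend $ty$ for the least $t>0$ with $g(ty)=\theta t^2$. Its utility is $t^2(\theta-y^\top\Lambda y)$. With only level tests and positive margins, the agent stays exactly when all tests pass.

In general, also recommend $sy_*$ for a small $s>0$. Its utility is positive for small $s$ and tends to zero as $s\downarrow0$, uniformly in $\Lambda$.

For a contrast test, recommend $t_sy$, where $t_s$ is the least positive solution of

$$
g(t_sy)=g(sy_*)+\theta s^2 .
$$

For small $s$, the intermediate value theorem gives such a solution in $(0,2s)$, and $t_s/s\to1$. The utility of $t_sy$ minus that of $sy_*$ is

$$
s^2\big(\theta-y^\top\Lambda y+y_*^\top\Lambda y_*+o(1)\big),
$$

uniformly in $\Lambda$. So for small enough $s$, an agent with all margins at least $\xi$ picks $sy_*$ exactly when all tests pass. ∎

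Our thresholds will be uniform on intervals. We can therefore choose $\xi$, independently of $P$, so that with probability at least $0.99$ no margin in the whole sample is below $\xi$. It remains to analyze the ideal experiment in which the DM observes whether all tests pass.

### D.2 Estimating the Moments

Every quadratic form $\mathcal Q$ satisfies

$$
\mathcal Q(w)=\tfrac12\mathcal Q(2w_0+w)+\tfrac12\mathcal Q(2w_0-w)-4\mathcal Q(w_0),
$$

and $w_0^\top(2w_0\pm w)\in[1,3]$. Combine this with (1) for the best polynomial of degree $r$, whose constant term needs no estimation. It then suffices to estimate at most $3r$ quantities

$$
\mathbb E_P[z^\top\Lambda^jz],\qquad1\le j\le r,\quad w_0^\top z=1,\quad|z|\le3,
$$

each to a small constant accuracy with failure probability at most $1/(10r)$. We use a separate batch of agents for each.

For any $y$ with $w_0^\top y=1$,

$$
y^\top\Lambda y=\kappa|y|^2\Pr\nolimits_\theta(y^\top\Lambda y>\theta),\qquad\theta\sim\mathrm{Unif}(0,\kappa|y|^2). \tag{14}
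$$

This handles $j=1$ with one recommendation and $O(1)$ agents.

Now let $j\ge2$. For each agent, draw $u_1,\dots,u_{j-1}$ as in (2). Put

$$
v_0=z,\qquad\beta_l=w_0^\top u_l,\qquad v_l=u_l-\beta_lz\quad(1\le l<j).
$$

For a sign vector $\omega=(\omega_0,\dots,\omega_{j-1})$ with $\omega_0=1$, let $y_\omega=\sum_l\omega_lv_l$. Then $w_0^\top y_\omega=1$ and $|y_\omega|\le4r$. Take the reference $y_*=\sum_lv_l$, and define

$$
\Delta_\omega=y_\omega^\top\Lambda y_\omega-y_*^\top\Lambda y_*=2\sum_{l<m}(\omega_l\omega_m-1)\,v_l^\top\Lambda v_m .
$$

Averaging over sign vectors gives $v_l^\top\Lambda v_m=\frac12\operatorname{avg}_\omega(\omega_l\omega_m\Delta_\omega)$ for $l\ne m$. The factors in (2) are

$$
\begin{aligned}
z^\top\Lambda u_l&=v_0^\top\Lambda v_l+\beta_l\,z^\top\Lambda z,\\
u_l^\top\Lambda u_m&=v_l^\top\Lambda v_m+\beta_l\,v_0^\top\Lambda v_m+\beta_m\,v_0^\top\Lambda v_l+\beta_l\beta_m\,z^\top\Lambda z .
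\end{aligned}\tag{15}
$$

Each factor is thus a known linear combination of the $\Delta_\omega$ and $z^\top\Lambda z$. The coefficients of the $\Delta_\omega$ have bounded absolute sum. The coefficient of $z^\top\Lambda z$ is at most $\max_l|\beta_l|$ in absolute value.

**Sampling a product.** Suppose each of the $j$ factors is a known linear combination of pass probabilities of random tests, with absolute coefficients summing to at most $W$. A constant term counts as an empty test that always passes.

Independently for each factor, draw one term with probability proportional to its absolute coefficient, and draw its threshold. Let $W_l$ be the sign of the drawn coefficient times the absolute coefficient sum for that factor. Define

$$
\hat m=d^{\,j-1}\Big(\prod_{l=1}^jW_l\Big)\mathbf 1\{\text{all drawn tests pass}\}.
$$

Given $\Lambda$ and the $u_l$, independence shows that $\hat m$ has mean $d^{j-1}$ times the product of the factors. Also, $|\hat m|\le d^{j-1}W^j$.

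**Part 1.** Write each $\Delta_\omega$ as a difference of two levels and apply (14). Only level tests occur, and $W=O(1)$. By (2), $\hat m$ is unbiased, and its variance is $O(d^{2j-2})$. By Chebyshev's inequality, averaging over $Cd^{2r-2}$ agents suffices. Lemma D.1 uses at most $r$ recommendations.

**Part 2.** A uniform unit vector $u$ satisfies $\Pr(|b^\top u|>t|b|)\le2e^{-dt^2/2}$ for every fixed $b$. Fix $\Lambda$, and apply this to $\beta_l$, $z^\top\Lambda u_l$ and $u_l^\top\Lambda u_m$ for $l\ne m$. By (15), these quantities control all $v_l^\top\Lambda v_m$ with $l\ne m$. Hence, outside an event of probability at most $d^{-r}$,

$$
\max_l|\beta_l|\le B\quad\text{and}\quad\max_\omega|\Delta_\omega|\le B,\qquad B=C\sqrt{\frac{\log d}{d}} .
$$

On this good event,

$$
\Delta_\omega=-B+2B\Pr\nolimits_\theta(\Delta_\omega>\theta),\qquad\theta\sim\mathrm{Unif}(-B,B).
$$

Form $\hat m$ using this representation for the contrasts and (14) for $z^\top\Lambda z$. Set $\hat m=0$ if some $|\beta_l|>B$, which the DM can check. Then $W=O(B)$, so in all cases

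$$
\hat m^2\le Cd^{2j-2}B^{2j}\le C'd^{\,j-2}\log^jd .
$$

The conditional mean of $\hat m$ is correct on the good event. On its complement, both $\hat m$ and $d^{j-1}$ times the true product are $O(d^{j-1})$. The bias is therefore $O(d^{j-1-r})=O(1/d)$.

For large $d$, Chebyshev's inequality shows that averaging over $Cd^{r-2}\log^rd$ agents gives the required accuracy. Lemma D.1 uses at most $r+1$ recommendations.

In both parts, the total failure probability is at most $3r/(10r)+0.01<1/3$. ∎
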